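# Minimax Sample Complexity for Learning the Cost of Non-Markovian Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional-order linear time-invariant (FOLTI) system remembers its whole past, so a small modeling error can distort its optimal cost for a long time. Zhang et al. (2025a) bounded the error in the linear quadratic regulator (LQR) cost of a learned FOLTI model when only the input matrix is unknown. Their constant can grow exponentially with the horizon $T$. We determine the minimax error when both system matrices and all fractional orders are unknown. For systems with orders at least $a$ and optimal cost at most $\bar J$, we obtain:

(i) an estimator based on $N$ three-step trajectories with noise level $\sigma$, whose error has the dimension-free leading term $\sigma\sqrt{\bar J^3\min\{T,\tau\}/N}$ for every $T\le\infty$;

(ii) a lower bound for all adaptive experiments, which matches up to a constant for $a\ne1/2$ and up to a logarithmic factor for $a=1/2$;

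(iii) a phase transition in the memory time $\tau$. It equals $\bar J^{1/(2a-1)}$ for $a>1/2$ and $e^{\pi\bar J}$ for $a=1/2$. For $a<1/2$, learning uniformly in the horizon is possible when $\bar J<\Gamma(1-2a)/\Gamma(1-a)^2$. Above this level it is impossible, in every state dimension greater than $1/(2a)$.

## 1. Introduction

Fractional difference equations describe processes whose dependence on the past fades as a power law, and they need only one extra parameter per coordinate. In applications the parameters must be learned from data. The resulting errors then act on the entire history of the state.

For integer-order systems, the effect of such errors on LQR is analyzed through the Riccati equation and the exponential stability of the closed loop (earlier work is reviewed in Appendix A). A FOLTI system has no finite-dimensional Markov state, and its optimal trajectories may decay only polynomially.

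Zhang et al. (2025a) asked how many samples make the optimal cost $\hat J$ of a learned FOLTI model close to the true optimal cost $J$. Their Theorem 3.3 gives $\mathbb E|\hat J-J|=O(N^{-1/2})$ on a fixed finite horizon, assuming that the state matrix and the orders are known. Its constant involves the uncontrolled response of the system, and it comes with no lower bound.

This paper answers the question in the minimax sense. (i) We prove an upper bound with all parameters unknown, on finite and infinite horizons, without open-loop stability. (ii) We prove a lower bound that holds even when only the input matrix is unknown. (iii) We find the exact cost level beyond which the dependence on the horizon cannot be removed. (iv) We sharpen the least-squares bound of Zhang et al. under its own hypotheses, and construct a feedback controller with excess cost $O(1/N)$.

## 2. Preliminaries and Problem Formulation

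We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell^2$ norm of a sequence or the norm of an operator. A sequence $(K_k)$ is identified with its symbol $K(z)=\sum_kK_kz^k$. Convolution with $K$, truncated to any horizon, has norm at most $\sup_{|z|<1}\|K(z)\|$.

### 2.1. Grünwald–Letnikov Difference Operator

For $s\in(0,1]$, write $(1-z)^s=1-\sum_{j\ge1}c_j(s)z^j$. The numbers $c_j(s)$ are nonnegative and sum to one, and
$$c_1(s)=s,\qquad c_2(s)=\tfrac12s(1-s),\qquad c_3(s)=\tfrac13(2-s)c_2(s).$$
For $\alpha\in(0,1]^n$, the operator $\Delta^\alpha$ is convolution with $D(z)=\operatorname{diag}((1-z)^{\alpha_i})$.

### 2.2. Fractional-Order Linear Time-Invariant System

The system with parameters $\Theta=(A,B,\alpha)$ is
$$\Delta^\alpha x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m.$$
Put $d=n+m$, $F=A+\operatorname{diag}(\alpha)$ and $M_j=\operatorname{diag}(c_j(\alpha_i))$. Then
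$$x_{k+1}=Fx_k+\sum_{j=2}^{k+1}M_jx_{k+1-j}+Bu_k+w_k.\tag{1}$$
For a state-input sequence $v=(x,u)$, define
$$(Lv)_0=x_0,\qquad (Lv)_{k+1}=\Delta^\alpha x_{k+1}-Ax_k-Bu_k\quad(0\le k<T).$$
The symbol of $L$ is $[D(z)-zA,\,-zB]$. The noiseless trajectories from $\xi$ are the solutions of $Lv=e_\xi$, where $e_\xi=(\xi,0,0,\dots)$.

### 2.3. Linear Quadratic Regulator for FOLTI Systems

**Definition 2.1 (Optimal cost).** For $1\le T\le\infty$, let
$$\|v\|_c^2=\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)+x_T^\top Q_fx_T,\qquad J(\Theta,\xi)=\inf_{Lv=e_\xi}\|v\|_c^2.$$
The terminal term is omitted when $T=\infty$.

A linear map $\Phi$ has *gain* at most $\chi$ if $\|\Phi w\|_c\le\chi\|w\|$ for all $w$. It is *causal* if $(\Phi w)_k$ depends only on $w_0,\dots,w_k$.

### 2.4. Problem Formulation

**Definition 2.2 (Problem class).** Fix $a\in(0,1]$ and $\Lambda\ge2$. The class $\mathcal P(a,\bar J,T)$ consists of all $(\Theta,Q,Q_f,R,\xi)$ with $|\xi|=1$ and
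$$\alpha\in[a,1]^n,\quad \|A\|\le\Lambda,\quad Q,R\succeq I,\quad I\preceq Q_f\preceq\Lambda Q,\quad \sup_{|\xi'|=1}J(\Theta,\xi')\le\bar J.$$

After rescaling the cost, every problem with positive definite weights and finite optimal costs belongs to such a class. Note that $\|v\|\le\|v\|_c$.

A *procedure with budget $N$* knows the class, the weights and $\xi$. It runs (1) for a fixed finite number of steps, with independent noise $w_k\sim\mathcal N(0,\sigma^2I)$. It may choose inputs, restarts and initial states adaptively, subject to $\mathbb E\sum u_ku_k^\top\preceq NI$, where the sum covers the whole experiment. It then reports an estimate $\hat J$ of $J=J(\Theta,\xi)$. The minimax error is
$$\mathfrak R_N=\inf_{\text{procedures}}\ \sup_{\mathcal P(a,\bar J,T)}\mathbb E|\hat J-J|.$$

## 3. Methodology

### 3.1. Mathematical Foundations and Sample Complexity

Let $(1-z)^{-a}=\sum_kg_kz^k$. The sequence $g$ is the free response of the system $\Delta^ax_{k+1}=0$. It is nonincreasing, with $g_0=1$ and $g_k\asymp(k+1)^{a-1}$. By Gauss's hypergeometric sum, its cost is
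$$J_c(a):=\sum_{k\ge0}g_k^2=\begin{cases}\Gamma(1-2a)/\Gamma(1-a)^2,&a<1/2,\\ \infty,&a\ge1/2.\end{cases}$$

Fix $\delta\in(0,1]$ and assume that $\bar J\ge1+\delta$ and $|\bar J-J_c(a)|\ge\delta$. Throughout, **positive constants $c,C$ depend only on $a,\Lambda,\delta$.**

**Definition 3.1 (Effective horizon).** Let $T_*=\min\{T,\tau\}$, where
$$\tau=\begin{cases}\bar J^{1/(2a-1)},&a>1/2,\\ e^{\pi\bar J},&a=1/2,\\ 1,&a<1/2,\ \bar J<J_c(a),\\ \infty,&a<1/2,\ \bar J>J_c(a).\end{cases}$$

Up to constants, $\tau$ is the time that $g$ takes to accumulate the cost $\bar J$. The next lemma shows that this scalar quantity controls every system in the class.

**Lemma 3.2 (From finite cost to bounded gain).** *If $T_*<\infty$, then for every problem in $\mathcal P(a,\bar J,T)$ there is a causal $\Phi$ with $L\Phi=I$ and gain at most $C\sqrt{\bar JT_*}$.*

The proof, in Appendix B.2, damps the optimal response by a mixture of exponential weights. The mixture is built from the Beta law whose moments are the $g_k$, and this choice produces the exact threshold $J_c(a)$.

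**Theorem 3.3 (Minimax sample complexity for FOLTI systems).** *Let $\varepsilon_N=\sigma\sqrt{\bar JT_*/N}$.*

*(a) Upper bound. Let $N\ge2d+2$. For every problem in $\mathcal P(a,\bar J,T)$, the estimate $\hat\Theta$ of Section 3.2 satisfies*
$$\mathbb E\min\Big\{1,\frac{|J(\hat\Theta,\xi)-J|}{J}\Big\}\le C(\varepsilon_N+d\varepsilon_N^2).\tag{2}$$
*Consequently $\hat J=\min\{J(\hat\Theta,\xi),\bar J\}$ satisfies*
$$\mathbb E|\hat J-J|\le C\bar J\min\{1,\varepsilon_N+d\varepsilon_N^2\}.\tag{3}$$
*If $L$ has a right inverse of gain $\chi$, both bounds also hold with $\sigma\chi/\sqrt N$ in place of $\varepsilon_N$.*

*(b) Lower bound. If $\tau=\infty$, assume $n>1/(2a)$. Put $J_0=\bar J$ for $a\ne1/2$, and $J_0=\bar J/\log(eT_*)$ for $a=1/2$. Then, for every $N\ge1$,*
$$\mathfrak R_N\ge cJ_0\min\Big\{1,\sigma\sqrt{J_0T_*/N}\Big\}.\tag{4}$$
*This remains true when $A$ and $\alpha$ are revealed to the procedure.*

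For $a\ne1/2$ and fixed dimensions, the theorem gives
$$\mathfrak R_N\asymp\bar J\min\{1,\varepsilon_N\}$$
uniformly in $N\ge 2d+2$, $T$, $\bar J$ and $\sigma$. When $\varepsilon_N\le1/d$, the two bounds also match uniformly in the dimensions.

**Corollary 3.4 (Simplified sample complexity).** *Under the hypotheses of Theorem 3.3(b), let $N(\epsilon)$ be the least $N$ with $\mathfrak R_N\le\epsilon$. There is $\epsilon_0>0$, independent of $\bar J$ and $T$, such that for $\epsilon\le\epsilon_0$,*
$$cJ_0^3T_*\le \epsilon^2N(\epsilon)/\sigma^2\le C\bar J^3T_*.$$
*On the infinite horizon this gives the following orders.*

| Regime | Order of $\epsilon^2N(\epsilon)/\sigma^2$ |
|---|---|
| $a>1/2$ | $\bar J^{\,3+1/(2a-1)}$ |
| $a=1/2$ | between $e^{\pi\bar J}$ and $\bar J^3e^{\pi\bar J}$ |
| $a<1/2$, $\bar J<J_c(a)$ | $1$ |
| $a<1/2$, $\bar J>J_c(a)$ | $\infty$ (and $\bar J^3T$ for finite $T$) |

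Zhang et al. (2025a) allow singular state weights, so we also treat their exact setting. Let $T<\infty$. When a sequence $f=(f_k)$ replaces $(Bu_k)$ in the noiseless dynamics, the state cost has the form
$$\text{const}+2\mathbf z^\top f+f^\top Sf,\qquad S\succeq0.$$
These are their $z$ and $S$. Put $\varrho=1+\|B\|^2\|R^{-1}\|\|S\|$.

**Proposition 3.5 (Known $A$ and $\alpha$).** *Let $Q,Q_f\succeq0$ and $R\succ0$. Let $\hat B$ be unbiased, with covariance $K_B$ after vectorization, and let $\hat J=J((A,\hat B,\alpha),\xi)$. Then*
$$\mathbb E|\hat J-J|\le\|\mathbf z\|^2\|R^{-1}\|\Big(\varrho\operatorname{Tr}K_B+2\|B\|\sqrt{\varrho\|K_B\|}\Big).$$

Their Theorem 3.3(a) has $\varrho\sqrt{\operatorname{Tr}K_B}$ in place of $\sqrt{\varrho\|K_B\|}$. The new bound is therefore never larger. For isotropic $K_B$, its leading term is smaller by the factor $\sqrt{nm\varrho}$.

**Example.** Take $n=m=1$ and $A=B=Q=Q_f=R=1$. Then $\|\mathbf z\|\ge(1+\alpha)^{2T-1}$, so the earlier bound is exponential in $T$. The symbol $\big(1,\,-F-\sum_{j\ge2}c_j(\alpha)z^{j-1}\big)^\top$ is a right inverse of $L$ with gain at most $\sqrt5$. Theorem 3.3(a) gives error $O(\sigma/\sqrt N)$ for all $T\le\infty$, with $A,B,\alpha$ all unknown.

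### 3.2. Theoretical Approach for Identification and Control

**(i) System identification.** Collect $N$ independent trajectories of three steps, with $\zeta=(x_0,u_0)\sim\mathcal N(0,I_d)$ and $u_1=u_2=0$. This experiment has budget $N$. For a vector $y$ associated with each trajectory, let
$$\mathcal R[y]=\Big(\sum_{i=1}^Ny^i\zeta^{i\top}\Big)\Big(\sum_{i=1}^N\zeta^i\zeta^{i\top}\Big)^{-1},$$
and let $\mathcal R_x[y]$ consist of its first $n$ columns. With $\operatorname{Diag}$ denoting the diagonal part, set
$$[\hat F,\hat B]=\mathcal R[x_1],\qquad \hat G_2=\mathcal R_x[x_2],\qquad \hat G_3=\mathcal R_x[x_3],$$
$$\hat M_2=\operatorname{Diag}(\hat G_2-\hat F^2),\qquad \hat M_3=\operatorname{Diag}(\hat G_3-\hat F\hat G_2-\hat M_2\hat F).$$
Let $\hat\alpha_i$ be the smallest minimizer over $s\in[a,1]$ of
$$|c_2(s)-(\hat M_2)_{ii}|+|c_3(s)-(\hat M_3)_{ii}|,$$
and put $\hat A=\hat F-\operatorname{diag}(\hat\alpha)$. The third step resolves the ambiguity $c_2(s)=c_2(1-s)$.

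**(ii) Optimal control.** Let $\hat L$ be the operator of $\hat\Theta$, and let $\hat v=(\hat x,\hat u)$ be its optimal trajectory from $\xi$. Choose a causal right inverse $\hat\Phi$ of $\hat L$ whose gain is at most twice the infimum. Along the actual trajectory $v'$, apply
$$u'=\hat u+\text{input component of }\hat\Phi(\hat Lv'-e_\xi).\tag{5}$$
The residual $(\hat Lv'-e_\xi)_k$ is known at time $k$, so (5) is a causal feedback law.

**Corollary 3.6 (Cost of the learned controller).** *Let $\rho\in(0,1)$, $N\ge2d+2$ and $d\varepsilon_N^2\le c\rho$. With probability at least $1-\rho$, the controller (5) is well defined and its noiseless cost on the true system is at most $(1+Cd\varepsilon_N^2/\rho)J$. On the same event, a disturbance $w$ changes the closed-loop trajectory by at most $C\sqrt{\bar JT_*}\|w\|$ in the norm $\|\cdot\|_c$.*

## 4. Conclusion

The worst-case sample complexity of the fractional LQR cost is governed by the optimal cost and by an effective horizon. In the minimax sense, learning $A$ and $\alpha$ along with $B$ costs only a constant factor when $a\ne1/2$. On the infinite horizon, the dependence on the optimal cost is polynomial above order $1/2$ and exponential at order $1/2$. Below order $1/2$, uniform learning fails beyond an explicit cost level.

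**Limitation.** At $a=1/2$, the error bounds differ by a factor of order $\log^{3/2}(eT_*)$. We do not settle the boundary value $\bar J=J_c(a)$, or the lower bound for $\bar J>J_c(a)$ when $n\le1/(2a)$. We do not claim that the factor $d$ in the second-order term, or Corollary 3.6, is optimal.

## Appendix A. Related Work

The closest result is Theorem 3.3 of Zhang et al. (2025a). The use of short restarted experiments for fractional identification comes from Yaghooti and Sinopoli (2023) and Zhang et al. (2025b). Chatterjee and Pequito (2022) analyze a truncated model. Zhang et al. (2026) estimate $A$ and $\alpha$ at the parametric rate from one trajectory of a stable system without inputs. Like us, they use the Lipschitz dependence of $\Delta^\alpha$ on $\alpha$. Their guarantees concern parameters rather than control costs.

For Markovian LQR, Dean et al. (2020) give end-to-end guarantees. Mania et al. (2019) and Simchowitz and Foster (2020) prove Riccati perturbation bounds and quadratic bounds on the excess cost, and Lee et al. (2023) prove lower bounds. We follow Simchowitz and Foster in measuring difficulty by the size of the optimal cost. Perdomo et al. (2021) treat Hilbert state spaces under exponential stabilizability, which our class does not require.

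Several of our tools have earlier sources. Describing a controller by a right inverse of the dynamics, and perturbing that inverse by a Neumann series, is the system level approach (Anderson et al., 2019; Dean et al., 2020). Lemma 3.2 is a quantitative fractional counterpart of the principle that finite quadratic cost forces stability or stabilizability (Datko, 1970; Weiss and Rebarber, 2000). Exponential reweighting is a standard device in that theory. The number $J_c(a)$ is the variance of fractionally integrated white noise (Hosking, 1981). The lower bound uses Le Cam's two-point method (Tsybakov, 2009).

## Appendix B. Theorems and Proofs

### B.1. System Identification

**Lemma B.1 (Error of the learned operator).** *Let $N\ge2d+2$ and $\tilde L=\hat L-L$. There is a random variable $\nu\ge0$ with $\mathbb E\nu^2\le Cd\sigma^2/N$ and a constant $C_0\ge1$, depending only on $a,\Lambda$, such that $\|\tilde L\|\le C_0\nu$ on $\{\nu\le1\}$. Moreover, for deterministic square-summable $\lambda$ and $v$,*
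$$\mathbb E\big[|\langle\lambda,\tilde Lv\rangle|\mathbf 1_{\nu\le1}\big]\le C\|\lambda\|\|v\|\Big(\frac\sigma{\sqrt N}+\frac{d\sigma^2}N\Big).\tag{6}$$

*Proof.* Let $W_k=\mathcal R[w_k]$ and $E_k=\mathcal R_x[w_k]$ for $k=0,1,2$, and put $\nu=\max_k\|W_k\|$.

*Regression noise.* Let $\Xi$ be the $N\times d$ Gaussian matrix with rows $\zeta^{i\top}$, and put $p=N-d+1$. Proposition A.3 of Halko et al. (2011) gives, for $N\ge d\ge2$ and $t>0$,
$$\mathbb P(\|\Xi^\dagger\|\ge t)\le\big(e\sqrt N/(pt)\big)^p.$$
Since $p\ge\max\{5,N/2\}$, integration yields $\mathbb E\|\Xi^\dagger\|^2\le C/N$.

Given $\Xi$, the matrix $W_k$ has the law of $\sigma\mathsf G(\Xi^\top\Xi)^{-1/2}$, where $\mathsf G$ is a standard Gaussian $n\times d$ matrix. As $\mathbb E\|\mathsf G\|^2\le Cd$, we obtain, for every deterministic matrix $K$,
$$\mathbb E\nu^2\le Cd\sigma^2/N,\qquad \mathbb E|\langle K,W_k\rangle|\le C\sigma\|K\|_F/\sqrt N.\tag{7}$$

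*Memory coefficients.* Apply $\mathcal R$ to (1), noting that $\mathcal R_x[x_0]=I$. This gives $[\hat F,\hat B]=[F,B]+W_0$ and
$$\hat G_2=F\hat F+M_2+E_1,\qquad \hat G_3=F\hat G_2+M_2\hat F+M_3+E_2.$$
Therefore
$$\hat M_2-M_2=\operatorname{Diag}(E_1-E_0\hat F),\qquad \hat M_3-M_3=\operatorname{Diag}\big(E_2-E_0\hat G_2-(\hat M_2-M_2)\hat F\big).$$
Let $G_2=F^2+M_2$, so that $\hat G_2-G_2=FE_0+E_1$. Define
$$\nu_i=|(E_1)_{ii}|+|(E_2)_{ii}|+|(E_0F)_{ii}|+|(E_0G_2)_{ii}|.$$
Since $\|F\|\le\Lambda+1$, we have $\nu_i\le C\nu$, and (7) gives $\mathbb E\nu_i\le C\sigma/\sqrt N$. On $\{\nu\le1\}$,
$$|(\hat M_2-M_2)_{ii}|+|(\hat M_3-M_3)_{ii}|\le C(\nu_i+\nu^2).\tag{8}$$

*Orders.* Let $a\le s\le s'\le1$ and $\delta_j=c_j(s)-c_j(s')$. The identity $sc_2(s)=2c_2(s)-3c_3(s)$ gives
$$(s-s')c_2(s)=(2-s')\delta_2-3\delta_3.$$
If $s\le3/4$, then $c_2(s)\ge a/8$. If $s>3/4$, then $|\delta_2|\ge|s-s'|/4$. In both cases $|s-s'|\le(24/a)(|\delta_2|+|\delta_3|)$. By (8) and the minimality of $\hat\alpha_i$,
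$$|\hat\alpha_i-\alpha_i|\le C(\nu_i+\nu^2)\le C\nu\qquad\text{on }\{\nu\le1\}.\tag{9}$$

*The operator.* Put $f_s(z)=(1-z)^s+sz$. For $|z|<1$ and $s\in[a,1]$,
$$|\partial_sf_s(z)|\le|(1-z)^s\log(1-z)|+1\le6/a.$$
The symbol of $\tilde L$ is $-zW_0+[\operatorname{diag}(f_{\hat\alpha_i}-f_{\alpha_i}),\,0]$, so (9) proves the norm bound. Writing $\lambda^{(i)},x^{(i)}$ for coordinate sequences, we also have
$$|\langle\lambda,\tilde Lv\rangle|\le\Big|\Big\langle W_0,\sum_{k<T}\lambda_{k+1}v_k^\top\Big\rangle\Big|+\frac6a\sum_i|\hat\alpha_i-\alpha_i|\,\|\lambda^{(i)}\|\|x^{(i)}\|.$$
Both $\|\sum_k\lambda_{k+1}v_k^\top\|_F$ and $\sum_i\|\lambda^{(i)}\|\|x^{(i)}\|$ are at most $\|\lambda\|\|v\|$. Now (7) and (9) give (6). ∎

### B.2. Proof of Lemma 3.2

When $T<\infty$, identities between symbols are read modulo $z^{T+1}$.

*Step 1: reweighted responses.* The optimal trajectory from $\xi$ is the unique solution of $Lv=e_\xi$ orthogonal to $\ker L$ in the cost inner product. It is thus linear in $\xi$, say $x_k=X_k\xi$ and $u_k=U_k\xi$. Extend these matrices by zero beyond the horizon and stack them as $V_k=(X_k;U_k)$. Then
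$$D(z)X(z)-z\big(AX(z)+BU(z)\big)=I,\qquad\sum_k|X_k\xi|^2\le\bar J|\xi|^2.\tag{10}$$
Quadratic bounds of this kind extend to complex $\xi$ by separating real and imaginary parts.

For a real sequence $\beta\in\ell^2$, let $\Psi_\beta$ be convolution with $(\beta_kV_k)$. We claim that
$$\text{the gain of }\Psi_\beta\text{ is at most }\sqrt{(1+\Lambda)\bar J}\,\|\beta\|.\tag{11}$$
To see this, put
$$\tilde V_k=\big(Q^{1/2}X_k\mathbf 1_{k<T};\ R^{1/2}U_k\mathbf 1_{k<T};\ Q_f^{1/2}X_k\big).$$
Each term of $\|\Psi_\beta w\|_c^2$ occurs in $\|(\beta\tilde V)*w\|^2$. Since $Q_f\preceq\Lambda Q$, we have $\sum_k|\tilde V_k\xi|^2\le(1+\Lambda)\bar J|\xi|^2$. Cauchy–Schwarz then bounds the symbol of $\beta\tilde V$, which proves (11).

For finite $T$, the choice $\beta=\mathbf 1_{[0,T]}$ gives a causal right inverse with squared gain at most $(1+\Lambda)\bar J(T+1)$. It remains to obtain the bound $C\bar J\tau$ when $\tau<\infty$.

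*Step 2: one exponential weight.* For $0<r<1$, replace $z$ by $rz$ in (10). This gives
$$L(z)\,rV(rz)=I+\big(rD(z)-D(rz)\big)X(rz).\tag{12}$$
All Taylor coefficients of
$$r(1-z)^s-(1-rz)^s=-(1-r)-\sum_{j\ge1}c_j(s)(r-r^j)z^j$$
are nonpositive. Its modulus on the disc is therefore at most its modulus at $z=1$, namely $(1-r)^s$. Hence
$$\|rD(z)-D(rz)\|\le(1-r)^a.\tag{13}$$

*Step 3: a mixture of weights.* Let $Y\sim\mathrm{Beta}(a,1-a)$, with $Y=1$ if $a=1$. Then $\mathbb EY^k=a(a+1)\cdots(a+k-1)/k!=g_k$. For $\ell\ge2$, put $t=1-1/\ell$ and $r=tY$, and define
$$Z=\mathbb E(1-r)^{-a}=\sum_kg_k^2t^k,\qquad\beta_k=Z^{-1}\mathbb E\big[(1-r)^{-a}r^{k+1}\big].$$
Average (12) with the weight $(1-r)^{-a}/Z$. We obtain $L\Psi_\beta=I+\mathcal E$, where
$$\mathcal E(z)=Z^{-1}\mathbb E\big[(1-r)^{-a}(rD(z)-D(rz))X(rz)\big].$$
By (13), Cauchy–Schwarz and (10),
$$|\mathcal E(z)\xi|\le Z^{-1}\sum_kg_kt^k|X_k\xi|\le\sqrt{\bar J/Z}\,|\xi|.$$
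Put $a_+=\max\{a-1/2,0\}$. Minkowski's inequality and $1/\ell\le1-r\le1$ give
$$Z\|\beta\|\le\mathbb E(1-r)^{-a-1/2}\le\ell^{a_+}\,\mathbb E(1-r)^{-1}=\ell^{a+a_+}.$$

If $Z>\bar J$, the Neumann series defines a causal right inverse $\Phi=\Psi_\beta(I+\mathcal E)^{-1}$. By (11), its gain satisfies
$$\chi\le\frac{\sqrt{(1+\Lambda)\bar J}\,\ell^{a+a_+}}{Z-\sqrt{\bar JZ}}\le\frac{2\sqrt{(1+\Lambda)\bar J}\,\ell^{a+a_+}}{Z-\bar J}.\tag{14}$$

*Step 4: the choice of $\ell$.*

- If $a>1/2$, then $Z\ge c\ell^{2a-1}$. Take $\ell=C\tau$ with $c\ell^{2a-1}\ge2\bar J$. Then (14) gives $\chi\le C\sqrt{\bar J\ell}$.
- If $a=1/2$, Wallis's inequality gives $g_k^2\ge1/(\pi(k+1))$, so $Z\ge\pi^{-1}\log\ell$. Take $\ell=e^{\pi}\tau$. Then $Z-\bar J\ge1$ and $\chi\le C\sqrt{\bar J\ell}$.
- If $a<1/2$ and $\bar J\le J_c(a)-\delta$, note that $Z\uparrow J_c(a)$ as $\ell\to\infty$. Choose $\ell=\ell(a,\delta)$ with $Z\ge J_c(a)-\delta/2$. Then $\chi\le C\sqrt{\bar J}$. ∎

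### B.3. Proof of Theorem 3.3(a)

**Lemma B.2 (Expansion of the optimal cost).** *Suppose $L\Phi=I$ and $\Phi$ has gain at most $\chi$. Let $v$ be the optimal trajectory from $\xi$. There is a sequence $\lambda$ with $\|\lambda\|\le\chi\sqrt J$ such that the following holds.*

*If $\hat L=L+\tilde L$ and $\chi\|\tilde L\|\le1/2$, then $\hat L$ has the right inverse $\Phi(I+\tilde L\Phi)^{-1}$, of gain at most $2\chi$. With $s=\chi\|\tilde L\|\sqrt J$, its optimal trajectory $\hat v$ satisfies*
$$\Big|\|\hat v\|_c^2-J+2\langle\lambda,\tilde Lv\rangle\Big|\le8s^2,\qquad\|\hat v-v\|_c\le4s.$$

*Proof.* Define $\lambda$ by $\langle\lambda,w\rangle=\langle v,\Phi w\rangle_c$, so that $\|\lambda\|\le\chi\sqrt J$. For every $y$, the sequence $y-\Phi Ly$ lies in $\ker L$ and is orthogonal to $v$. Thus $\langle v,y\rangle_c=\langle\lambda,Ly\rangle$. The claim about the right inverse follows from $\hat L\Phi=I+\tilde L\Phi$.

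The trajectory $v+y$ is feasible for $\hat L$ exactly when $\hat Ly=-\tilde Lv$. In that case $Ly=-\tilde Lv-\tilde Ly$, and
$$\|v+y\|_c^2-J+2\langle\lambda,\tilde Lv\rangle=\|y\|_c^2-2\langle\lambda,\tilde Ly\rangle.$$
Since $|\langle\lambda,\tilde Ly\rangle|\le s\|y\|_c$, the right side is at least $-s^2$. The right inverse of $\hat L$ supplies a feasible $y$ with $\|y\|_c\le2s$, for which it is at most $8s^2$. The minimizing $y$ therefore satisfies $\|y\|_c^2-2s\|y\|_c\le8s^2$, so $\|y\|_c\le4s$. ∎

*Proof of the upper bound.* Let $L$ have a right inverse $\Phi$ of gain $\chi$. Then $\chi\ge1$, because $\Phi e_\xi$ starts at $\xi$. Let $\mathcal G=\{8C_0\chi\nu\le1\}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\chi^2d\sigma^2/N$.

On $\mathcal G$, Lemmas B.1 and B.2 give
$$|J(\hat\Theta,\xi)-J|\le2|\langle\lambda,\tilde Lv\rangle|+C\chi^2\nu^2J.$$
Here $\lambda$ and $v$ are deterministic, and $\|\lambda\|\|v\|\le\chi J$. By (6), the left side of (2) is at most
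$$C\big(\chi\sigma/\sqrt N+d\chi^2\sigma^2/N\big).$$
Lemma 3.2 now gives (2), which is trivial when $T_*=\infty$. Finally, $0<J\le\bar J$ implies
$$|\hat J-J|\le\bar J\min\{1,|J(\hat\Theta,\xi)-J|/J\},$$
and (3) follows. ∎

### B.4. Proof of Theorem 3.3(b)

All the problems below have $Q=Q_f=\omega I$ with $\omega\ge1$, $R=I$, and $\xi$ equal to the first coordinate vector. The only unknown is $b=B_{11}$, and the other entries of $B$ vanish. Unused state coordinates are uncoupled, with order $1$ and $A_{ii}=-1$, so their free response vanishes after time zero. Write $J(b)$ for the optimal cost.

**Lemma B.3 (Two-point bound).** *Suppose the problems with $0\le b\le b_*$ belong to the class and $J(0)-J(b_*)\ge\mathcal D$. Then*
$$\mathfrak R_N\ge\frac{\mathcal D}8\min\Big\{1,\frac{\sigma}{b_*\sqrt N}\Big\}.$$

*Proof.* Divide $[0,b_*]$ into $K=\lceil b_*\sqrt N/\sigma\rceil$ equal intervals. The endpoints $b,b'$ of one of them satisfy $|J(b)-J(b')|\ge\mathcal D/K$.

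By the chain rule, the Kullback–Leibler divergence between the two laws of the data is
$$\frac{(b-b')^2}{2\sigma^2}\,\mathbb E_b\sum(u_k)_1^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors of any estimate therefore sum to at least $\mathcal D/(2K)$. It remains to use $K\le2\max\{1,b_*\sqrt N/\sigma\}$. ∎

*Step 1: bounded effective horizon.* Use the scalar system $x_{k+1}=fx_k+bu_k$, which has order $1$ and $A=f-1$. Take $f=\sqrt{\delta/(1+\delta)}$ and $\omega=\bar J/(1+\delta)$. The zero input costs at most $\bar J$, for every $b$.

At $b_*=\omega^{-1/2}$, the single input $u_0=-f\sqrt\omega/2$ halves all later states. It costs $\omega f^2/4$ and saves at least $3\omega f^2/4$. Lemma B.3 gives
$$\mathfrak R_N\ge c\bar J\min\{1,\sigma\sqrt{\bar J/N}\}.$$
This proves (4) when $T_*$ is bounded by a constant. From now on, assume that $T_*$ exceeds a sufficiently large constant.

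*Step 2: a chain of damped integrators.* Let $q\le n$ be a positive integer depending only on $a$. Let $\ell\le T$ be an integer large enough that
$$\kappa:=8q\ell^{-a}\le\min\{a,1/8\},$$
and let $\eta\in[\kappa,1]$. Give the first $q$ coordinates order $a$ and state matrix $-\kappa I+\eta\mathsf N$, where $\mathsf N$ has ones just below the diagonal and zeros elsewhere. Then $\|A\|\le2$. The free response of this block has symbol
$$\sum_{i=1}^q(\eta z\mathsf N)^{i-1}h(z)^i,\qquad h(z)=\frac1{(1-z)^a+\kappa z}.$$

Since $1/h=1-(a-\kappa)z-\sum_{j\ge2}c_j(a)z^j$, a geometric expansion shows that $0\le h_k\le g_k\le1$ and $\sum_kh_k=1/\kappa$. Let $H_i=\eta^{i-1}\|h^i\|$, where the norm is that of the coefficient sequence. Using the zero input, we see that the problem belongs to the class for every $b$, provided that
$$\omega(H_1+\dots+H_q)^2\le\bar J.\tag{15}$$

Let $y$ be the free response from $\xi$. Its $q$-th coordinate is $\mu p$, where
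$$\mu=\eta^{q-1}\kappa^{-q},\qquad p(z)=z^{q-1}(\kappa h(z))^q.$$
The coefficients of $p$ form a probability distribution. They are at most $\kappa$, because convolution with a probability distribution does not increase the maximum. Hence $\sum_kp_k^2\le1/8$.

At $r=1-1/\ell$ we have $1-\kappa h(r)\le\ell^{-a}/\kappa$, so
$$1-p(r)\le(q-1)/\ell+q\ell^{-a}/\kappa\le1/4.$$
Since $1-r^k\ge1/2$ for $k\ge\ell$, it follows that $\sum_{k<\ell}p_k\ge1/2$.

On the unit circle, $|h|\le1/\kappa$, and therefore $|1-z|^a\le1/|h|+\kappa\le2/|h|$. Thus $|p(e^{\mathrm i\phi})|\le\min\{1,C(\ell|\phi|)^{-qa}\}$ for $|\phi|\le\pi$. Parseval's identity gives
$$H_q^2\le C\mu^2/\ell\qquad\text{if }2qa>1.\tag{16}$$

*Step 3: a weak input lowers the cost.* Let $G$ be convolution with $zy(z)$. Under a first input coordinate $u$, the state is $y+bGu$. As $\eta\ge\kappa$,
$$\|G\|^2\le\sum_{i=1}^q(\eta^{i-1}\kappa^{-i})^2\le q\mu^2.$$
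Let $\mathbf 1$ be the indicator of $\{0,\dots,\ell-1\}$. All coefficients are nonnegative, so
$$\langle y,G\mathbf 1\rangle\ge\mu^2\sum_{j<k<\ell}p_jp_k\ge\frac{\mu^2}2\Big(\frac14-\frac18\Big)=\frac{\mu^2}{16}.$$
Take $b_*=1/(\mu\sqrt\omega)$ and $u=-s\mathbf 1$ with $s\ge0$. Then
$$J(b_*)\le J(0)-s\mu\sqrt\omega/8+(q+1)s^2\ell.$$
Put $\Omega=\omega\mu^2/\ell$. Minimizing over $s$ gives $J(0)-J(b_*)\ge\Omega/(256(q+1))$. Whenever (15) holds, Lemma B.3 yields
$$\mathfrak R_N\ge c\,\Omega\min\big\{1,\sigma\sqrt{\Omega\ell/N}\big\}.\tag{17}$$

*Step 4: the parameters.* It suffices to arrange (15), $\omega\ge1$, $\Omega\ge cJ_0$ and $\ell\ge cT_*$.

**Case $a>1/2$.** Take $q=\eta=1$, so that $\mu=\ell^a/8$. Put $\omega=\bar JT_*^{1-2a}\ge1$ and $\ell=\lfloor\gamma T_*\rfloor$. By (16), $\omega H_1^2\le C\gamma^{2a-1}\bar J$. A small constant $\gamma$ ensures (15), and $\Omega=\omega\ell^{2a-1}/64\ge c\bar J$.

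**Case $a=1/2$.** Take $q=\eta=1$. Wallis's inequality gives $g_k^2\le1/(\pi k)$ for $k\ge1$, so
$$H_1^2\le\sum_{k\le\ell}g_k^2+g_\ell/\kappa\le2+\pi^{-1}\log\ell.$$
Put $\ell=\lfloor e^{-2\pi}T_*\rfloor$ and $\omega=\pi\bar J/\log T_*\ge1$. Then (15) holds, and $\Omega=\omega/64\ge cJ_0$.

**Case $a<1/2$ and $\bar J\ge J_c(a)+\delta$.** Take $q=\lfloor1/(2a)\rfloor+1$, so that $2\le q\le n$ and $2qa>1$. For a small constant $\gamma$, define $\eta$ by $\mu=\gamma\sqrt\ell$. Then
$$\eta^{q-1}=\gamma(8q)^q\ell^{1/2-qa},\qquad(\eta/\kappa)^{q-1}=8q\gamma\ell^{1/2-a}.$$
Hence $\kappa\le\eta\le1$ for large $\ell$.

We have $H_1^2\le J_c(a)$, and (16) gives $H_q\le C\gamma$. Hölder's inequality on the circle gives
$$H_i\le H_1^{1-\vartheta}H_q^{\vartheta},\qquad\vartheta=\frac{i-1}{q-1}.$$
We can therefore fix $\gamma$, independently of $\ell$, so that $(\sum_iH_i)^2\le J_c(a)+\delta$. With $\omega=\bar J/(J_c(a)+\delta)\ge1$, condition (15) holds and $\Omega=\omega\gamma^2\ge c\bar J$.

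Take $\ell=T$ if $T<\infty$. If $T=\infty$, let $\ell\to\infty$ in (17).

The remaining case, $a<1/2$ and $\bar J<J_c(a)$, has $T_*=1$ and is covered by Step 1. ∎

### B.5. Proof of Corollary 3.4

We always have $J_0\ge1/(1+\pi)$. For small $\epsilon$, the inequality $\mathfrak R_N\le\epsilon$ and (4) therefore force $N\ge c\sigma^2J_0^3T_*/\epsilon^2$.

Conversely, for $T_*<\infty$ take $N=\lceil C\sigma^2\bar J^3T_*/\epsilon^2\rceil$. If $\epsilon_0$ is small in terms of $d$, $\sigma$ and the constants, then $N\ge2d+2$ and $d\varepsilon_N\le1$. Now (3) gives $\mathfrak R_N\le\epsilon$. ∎

### B.6. Proof of Proposition 3.5

Put $\mathbf B=I_T\otimes B$, $\mathbf R=I_T\otimes R$, $E=\hat B-B$ and $\mathbf E=I_T\otimes E$. The optimal input is
$$u=-(\mathbf B^\top S\mathbf B+\mathbf R)^{-1}\mathbf B^\top\mathbf z,\qquad\text{so}\qquad\|u\|\le\|R^{-1}\|\|B\|\|\mathbf z\|.$$
Let $\lambda=\mathbf z+S\mathbf Bu$. Then $\mathbf Ru=-\mathbf B^\top\lambda$, and $\mathbf z=(I+SM)\lambda$ with $M=\mathbf B\mathbf R^{-1}\mathbf B^\top$.

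We first show that $\|\lambda\|^2\le\varrho\|\mathbf z\|^2$. Put $t=\sqrt{\|S\|\|M\|}$, so that $1+t^2\le\varrho$. The case $t=0$ is immediate.

If $t^2\ge2$, use
$$\langle\mathbf z,M\lambda\rangle\ge\frac{\|M\lambda\|^2}{\|M\|}+\frac{\|SM\lambda\|^2}{\|S\|}\ge\frac2t\|M\lambda\|\|SM\lambda\|.$$
This gives $\|\lambda\|\le(1+t/2)\|\mathbf z\|\le\sqrt{1+t^2}\,\|\mathbf z\|$.

If $0<t^2<2$, let $S'=S/\|S\|$ and $M'=M/\|M\|$. The Jordan product bound (Strang, 1962),
$$S'M'+M'S'\succeq(S'+M')^2-(S'+M')\succeq-I/4,$$
gives $\langle\lambda,\mathbf z\rangle\ge(1-t^2/8)\|\lambda\|^2$. The claim follows because $(1-t^2/8)^2(1+t^2)\ge1$ in this range.

Next, in the estimated model the input $u+y$ has cost
$$J+2\lambda^\top\mathbf Eu+\big[2\lambda^\top\mathbf Ey+y^\top\mathbf Ry+f^\top Sf\big],\qquad f=\mathbf Eu+(\mathbf B+\mathbf E)y.$$
The bracket is at least $-\|R^{-1}\|\|E\|^2\|\lambda\|^2$. At $y=0$ it is at most $\|S\|\|E\|^2\|u\|^2$. Hence
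$$|\hat J-J-2\lambda^\top\mathbf Eu|\le\varrho\|R^{-1}\|\|\mathbf z\|^2\|E\|_F^2.$$
Finally, $\mathbb E\|E\|_F^2=\operatorname{Tr}K_B$, and $\lambda^\top\mathbf Eu=\langle E,\sum_k\lambda_ku_k^\top\rangle$ has second moment at most $\|K_B\|\|\lambda\|^2\|u\|^2$. Taking expectations proves the proposition. ∎

### B.7. Proof of Corollary 3.6

Let $\chi$ be the gain from Lemma 3.2. By Lemma B.1 and Markov's inequality, with probability at least $1-\rho$,
$$\chi^2\|\tilde L\|^2\le C_0^2\chi^2\nu^2\le Cd\varepsilon_N^2/\rho\le1/64.$$
Work on this event. The right inverse in Lemma B.2 is causal, so $\hat v$ and $\hat\Phi$ exist, and $\hat\Phi$ has gain at most $4\chi$.

Suppose $Lv'=e_\xi+w$. The sequences $v'$ and $\hat v+\hat\Phi(\hat Lv'-e_\xi)$ have the same input and the same image under $\hat L$, so they coincide. Thus
$$v'=\hat v+\hat\Phi(\tilde Lv'+w).$$
The symbol of $\tilde L$ vanishes at zero, so this recursion has a unique solution. Since $\hat\Phi\tilde L$ has norm at most $1/2$ for $\|\cdot\|_c$, that solution is
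$$v'=v+(I-\hat\Phi\tilde L)^{-1}\big(\hat v-v+\hat\Phi\tilde Lv+\hat\Phi w\big).$$

The contribution of $w$ has norm at most $8\chi\|w\|$. For $w=0$, Lemma B.2 gives $\|v'-v\|_c\le16\chi\|\tilde L\|\sqrt J$. In that case $v'-v\in\ker L$ is orthogonal to $v$, so
$$\|v'\|_c^2-J=\|v'-v\|_c^2\le256\chi^2\|\tilde L\|^2J\le Cd\varepsilon_N^2J/\rho.\qquad∎$$
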